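\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\Nphi}{\mathcal{N}_{\phi}}
\newcommand{\Npsi}{\mathcal{N}_{\boldsymbol{\psi}}}

\title{A Short Error Analysis of the Dual Variational Neural Network\\ for the $p$-Laplace Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dual variational neural network of Hu, Li, Wang, Xu and Zhou approximates the flux of the $p$-Laplace problem by the gradient of one network plus the curl of another, trained in succession. We give a short proof of their error bound for all $1<p<\infty$, with the same architectures and numbers of sampling points. Whatever the outcome of the first step, the loss of the second step equals the Bregman distance to the exact flux up to an additive constant. Hence one comparison replaces the intermediate variational problem and the perturbation analysis of the original proof. The quadrature errors are controlled by one exponential moment inequality on a grid of parameters. The argument also improves the rate: with $q=p/(p-1)$ and approximation tolerance $\epsilon$, it gives $\epsilon^{q/2}$ instead of $\epsilon^{q/4}$ for $q<2$, and $\epsilon^{2/q}$ instead of $\epsilon^{2/q^2}$ for $q\ge2$.
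\end{abstract}

\section{Introduction}
Let $p,q\in(1,\infty)$ be conjugate exponents, and let $\Omega\subset\mathbb{R}^3$ be a bounded, simply connected domain of class $C^{1,1}$. Given $f\in L^q(\Omega)$ and $g\in W^{\frac1q,p}(\partial\Omega)$, we denote by $u\in W^{1,p}(\Omega)$ the weak solution of
\begin{equation}\label{problem}
\left\{\begin{aligned}
-\nabla\cdot(|\nabla u|^{p-2}\nabla u)&=f&&\text{in }\Omega,\\
u&=g&&\text{on }\partial\Omega,
\end{aligned}\right.
\end{equation}
and by $\bsig^*=-|\nabla u|^{p-2}\nabla u$ its flux. The dual variational neural network (DVNN) of Hu, Li, Wang, Xu and Zhou \cite{DVNN} seeks this flux in the form $\nabla\phi+\nabla\times\bpsi$. It first fits $\phi$ to a Poisson equation, and then freezes $\phi$ and minimizes the dual energy in $\bpsi$. Their main result \cite[Theorem 3.6]{DVNN} bounds the $L^q(\Omega)$ error of the computed flux with high probability.

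The difficulty is that the second loss depends on the inexact output of the first step. The proof in \cite{DVNN}, which is the only one we know, introduces the exact minimizer of this perturbed loss. It derives a priori bounds in four steps, and compares that minimizer with both the network and the true solution. The quadrature errors are then estimated through Rademacher complexities and Dudley's entropy integral.

In this work we prove the theorem without these devices. By the optimality of $\bsig^*$, the dual energy and the Bregman distance to $\bsig^*$ have equal increments in every solenoidal direction. This remains true at fields that violate the constraint $\nabla\cdot\bsig=f$. The second step therefore minimizes the distance to the \emph{exact} flux, and there is no perturbation to estimate. For the quadrature, we round the parameters to a grid and apply a single elementary inequality to all four integrals. Besides textbook facts, we import two results, both also used in \cite{DVNN}: the $W^{1,q}$ estimate for the Laplacian \cite{JK}, and the approximation theorem that determines the size of the networks \cite{GR}.

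The ingredients are well established. Error bounds with the exponents $q/2$ and $2/q$ were derived from energy minimality for finite elements; see Chow \cite{Chow}. The weighted distance in Proposition \ref{prop:bregman} is the quasi-norm of Barrett and Liu \cite{BL}, whose equivalence with the energy gap appears in \cite{DK}. Closest to our comparison are the C\'ea lemma of Kaltenbach and Zeinhofer \cite[Corollary 12]{KZ} for the primal deep Ritz method, and the Bregman identities of Gazca-Orozco \cite{GO}, which also treat nonconforming fields. Relative deviation bounds via coverings are classical in learning theory \cite{Haussler}, and Xu, Li and Huang \cite{XLH} exploit the nonnegativity of residual losses through local Rademacher complexities. A different neural solver for \eqref{problem} is analyzed in \cite{CKK}. Our contribution is to show that elementary forms of these ideas suffice for the two-step DVNN.

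Section \ref{sec:algorithm} recalls the method. Section \ref{sec:error} proves the deterministic estimate and states the main theorem, Section \ref{sec:conclusion} concludes, and the appendix supplies the sampling argument. We write $\|\cdot\|$ for the $L^q(\Omega)$ norm of scalar and vector fields, $(\cdot,\cdot)$ for the integral pairing on $\Omega$, and
\[
r=\max\{q,2\},\qquad s=\min\{q,2\}.
\]
Unless stated otherwise, generic constants $c>0$ depend only on $q$, $f$, $g$, $\Omega$, the penalty weight $\lambda$ and the depth $L$.

\section{Numerical algorithm}\label{sec:algorithm}
This section fixes the setting of \cite{DVNN}.

\subsection{Dual formulation}
Let $\boldsymbol X_q=\{\bsig\in \boldsymbol L^q(\Omega):\nabla\cdot\bsig\in L^q(\Omega)\}$, and let $\boldsymbol V_q$ be its subspace of divergence-free fields. The dual energy on $\boldsymbol X_q$ is
\[
\mathcal J(\bsig)=\tfrac1q\|\bsig\|^q+\langle\bsig\cdot\bn,g\rangle .
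\]
Here $\bn$ is the outer unit normal, and the trace pairing $\langle\cdot,\cdot\rangle$ is a surface integral when $\bsig$ is smooth. Since $\nabla u=-|\bsig^*|^{q-2}\bsig^*$, Green's formula gives
\begin{equation}\label{eqn:EL}
(|\bsig^*|^{q-2}\bsig^*,\btau)+\langle\btau\cdot\bn,g\rangle=0,\quad\forall\btau\in\boldsymbol V_q .
\end{equation}
By strict convexity, $\bsig^*$ is thus the unique minimizer of $\mathcal J$ subject to $\nabla\cdot\bsig=f$. Let $\phi^*\in W^{2,q}(\Omega)\cap W^{1,q}_0(\Omega)$ solve $\Delta\phi^*=f$ \cite[Theorem 9.15]{GT}, and put $\btau^*=\bsig^*-\nabla\phi^*\in\boldsymbol V_q$.

\subsection{Dual variational neural network}
A network of depth $\ell$ is the map $x\mapsto y^\ell$ defined by
\begin{equation}\label{eqn:network}
y^1=A_1x+b_1,\qquad y^{k+1}=A_{k+1}\tanh(y^k)+b_{k+1},\quad 1\le k<\ell .
\end{equation}
Let $\Nphi$ and $\Npsi$ be closed classes of scalar and $\mathbb R^3$-valued networks, with depth at most $L$, width at most $W$ and parameters in $[-B,B]$, where $W\ge3$ and $B\ge1$. Draw i.i.d.\ uniform points $X_1,\dots,X_{N_d}$ in $\Omega$ and $Y_1,\dots,Y_{N_b}$ on $\partial\Omega$. For a function $h$ on $\Omega$ or $\partial\Omega$, let $Ph$ be its mean over that set and $\widehat Ph$ its mean over the corresponding sample. With $\nabla_t$ the tangential gradient, a pair $(\phi,\bpsi)$ determines four integrands:
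\begin{equation}\label{eqn:integrands}
\begin{aligned}
h_1&=|\Delta\phi-f|^q,& h_3&=\tfrac1q|\nabla\phi+\nabla\times\bpsi|^q&&\text{in }\Omega,\\
h_2&=|\phi|^q+|\nabla_t\phi|^q,\quad& h_4&=g\,(\nabla\phi+\nabla\times\bpsi)\cdot\bn&&\text{on }\partial\Omega .
\end{aligned}
\end{equation}
The loss of the first step is
\[
L_{\rm p}(\phi)=\|\Delta\phi-f\|+\lambda\|\phi\|_{W^{1,q}(\partial\Omega)}
=(|\Omega|Ph_1)^{\frac1q}+\lambda(|\partial\Omega|Ph_2)^{\frac1q},\qquad\lambda>0 .
\]
Replacing $P$ by $\widehat P$ defines the empirical loss $\widehat L_{\rm p}$, and $\widehat\phi$ is any minimizer of $\widehat L_{\rm p}$ over $\Nphi$. With $\phi=\widehat\phi$ in \eqref{eqn:integrands}, the loss of the second step is
\[
L_{\rm s}(\bpsi)=\mathcal J(\nabla\widehat\phi+\nabla\times\bpsi)=|\Omega|Ph_3+|\partial\Omega|Ph_4 .
\]
Its empirical version $\widehat L_{\rm s}$ is defined likewise, and $\widehat\bpsi$ is any minimizer of $\widehat L_{\rm s}$ over $\Npsi$. The DVNN returns $\widehat\bsig=\nabla\widehat\phi+\nabla\times\widehat\bpsi$.

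\section{Convergence analysis}\label{sec:error}
As in \cite{DVNN}, the first step requires only linear elliptic theory.

\begin{lemma}\label{lem:poisson}
Every $\phi\in\Nphi$ satisfies
$c^{-1}\|\phi-\phi^*\|_{W^{1,q}(\Omega)}\le L_{\rm p}(\phi)\le c\|\phi-\phi^*\|_{W^{2,q}(\Omega)}$.
\end{lemma}
\begin{proof}
With $v=\phi-\phi^*$, we have $L_{\rm p}(\phi)=\|\Delta v\|+\lambda\|v\|_{W^{1,q}(\partial\Omega)}$. The upper bound follows from the trace theorem. The lower bound follows from the estimate
$\|v\|_{W^{1,q}(\Omega)}\le c(\|\Delta v\|_{W^{-1,q}(\Omega)}+\|v\|_{W^{1-1/q,q}(\partial\Omega)})$,
which holds on bounded $C^1$ domains for all $1<q<\infty$ \cite[Theorems 1.1 and 5.1]{JK}.
\end{proof}

For the second step we use the Bregman distance to the exact flux,
\[
D(\bsig)=\int_\Omega\beta(\bsig^*,\bsig-\bsig^*)\,{\rm d}x,\qquad
\beta(y,z)=\tfrac1q|y+z|^q-\tfrac1q|y|^q-|y|^{q-2}y\cdot z .
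\]
The next estimate is standard, cf.\ \cite{BL,DK,KZ}. We include a proof that covers all $q$ at once.

\begin{proposition}\label{prop:bregman}
For $\bsig\in\boldsymbol L^q(\Omega)$ and $E=\|\bsig-\bsig^*\|$, there holds
\[
c^{-1}\min\{E^q,E^r\}\le D(\bsig)\le c\max\{E^q,E^s\}.
\]
\end{proposition}
\begin{proof}
For $z\ne0$, the ratio of $\beta(y,z)$ to $|z|^2(|y|+|z|)^{q-2}$ lies between two positive constants depending only on $q$. Indeed, it equals $1/q$ if $y=0$. Otherwise, by scaling and rotation, we may take $y$ to be a fixed unit vector. The ratio is then continuous in $z\neq0$, positive by strict convexity, and tends to $1/q$ as $|z|\to\infty$. Near $z=0$ it is bounded above and away from zero by Taylor's theorem, since the Hessian of $\frac1q|\cdot|^q$ at $y$ has the eigenvalues $1$, $1$ and $q-1$.

Assume $E>0$, and set $w=|\bsig^*|+|\bsig-\bsig^*|$. Consider the probability measure ${\rm d}\nu=\|w\|^{-q}w^q\,{\rm d}x$ and the function $\rho=|\bsig-\bsig^*|/w\in[0,1]$, defined $\nu$-a.e. We have just shown that $D(\bsig)$ is comparable to $\|w\|^q\int\rho^2\,{\rm d}\nu$. Moreover, $\|\rho\|_{L^q(\nu)}=E/\|w\|$. Since both $2$ and $q$ lie in $[s,r]$, Jensen's inequality yields
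\[
\Big(\frac{E}{\|w\|}\Big)^r\le\int\rho^r\,{\rm d}\nu\le\int\rho^2\,{\rm d}\nu\le\int\rho^s\,{\rm d}\nu\le\Big(\frac{E}{\|w\|}\Big)^s .
\]
Hence $c^{-1}E^r\|w\|^{q-r}\le D(\bsig)\le cE^s\|w\|^{q-s}$. The assertion follows from $\|w\|\le c\max\{1,E\}$ and $q-r\le0\le q-s$.
\end{proof}

We can now estimate the flux error by the two quantities
\[
\mathcal A=\|\nabla(\widehat\phi-\phi^*)\|+\inf_{\bpsi\in\Npsi}\|\nabla\times\bpsi-\btau^*\|
\quad\text{and}\quad
\mathcal S=\sup_{\bpsi\in\Npsi}|L_{\rm s}(\bpsi)-\widehat L_{\rm s}(\bpsi)| .
\]

\begin{theorem}\label{thm:decomp}
If $\mathcal A+\mathcal S\le K$, then with $c$ depending also on $K$,
\[
\|\bsig^*-\widehat\bsig\|\le c\big(\mathcal A^{\frac sr}+\mathcal S^{\frac1r}\big).
\]
\end{theorem}
\begin{proof}
The functional $\mathcal J-D$ is affine on $\boldsymbol X_q$, and its linear part is the left-hand side of \eqref{eqn:EL}. It is therefore unchanged when a curl is added to its argument. Thus for every $\bpsi\in\Npsi$,
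\begin{equation}\label{eqn:key}
D(\widehat\bsig)-D(\nabla\widehat\phi+\nabla\times\bpsi)=L_{\rm s}(\widehat\bpsi)-L_{\rm s}(\bpsi)\le2\mathcal S,
\end{equation}
where the inequality uses $\widehat L_{\rm s}(\widehat\bpsi)\le\widehat L_{\rm s}(\bpsi)$. Let $E=\|\widehat\bsig-\bsig^*\|$. Applying Proposition \ref{prop:bregman} to both terms on the left and taking the infimum over $\bpsi$, we get
\[
\min\{E^q,E^r\}\le c\big(\max\{\mathcal A^q,\mathcal A^s\}+\mathcal S\big)\le c(\mathcal A^s+\mathcal S).
\]
In particular $E\le c$, and so $E^r\le c\min\{E^q,E^r\}\le c(\mathcal A^s+\mathcal S)$.
\end{proof}

The two hypotheses of \cite{DVNN} are the following.

\begin{assumption}\label{ass:bounded}
Each of $\|\widehat\phi-\phi^*\|_{W^{1,q}(\Omega)}$, $\inf_{\bpsi\in\Npsi}\|\nabla\times\bpsi-\btau^*\|$ and $\mathcal S$ is at most $1$.
\end{assumption}

\begin{assumption}\label{ass:regular}
{\rm(i)} $\phi^*\in W^{3,q}(\Omega)$, and $\btau^*=\nabla\times\bpsi^*$ with $\bpsi^*\in\boldsymbol W^{2,q}(\Omega)$. {\rm(ii)} The data $f$ and $g$ are bounded.
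\end{assumption}

\begin{remark}
Theorem \ref{thm:decomp} contains the error decomposition \cite[Theorem 3.5]{DVNN}. Under Assumption \ref{ass:bounded}, $\mathcal A+\mathcal S$ is bounded, and the exponent $s/r$ of $\|\nabla(\widehat\phi-\phi^*)\|$ may be lowered to $s/r^2$. That decomposition then results from inserting
\[
\|\nabla(\widehat\phi-\phi^*)\|\le cL_{\rm p}(\widehat\phi)\le c\Big(\inf_{\phi\in\Nphi}\|\phi-\phi^*\|_{W^{2,q}(\Omega)}+\sup_{\phi\in\Nphi}|L_{\rm p}(\phi)-\widehat L_{\rm p}(\phi)|\Big),
\]
which follows from Lemma \ref{lem:poisson} and the minimality of $\widehat\phi$.
\end{remark}

Next we record the architectures and sample sizes of \cite[Theorem 3.6]{DVNN}. Fix $\mu\in(0,1)$, and for $\epsilon\in(0,1]$ put $\delta=\epsilon^{1/(1-\mu)}$. Writing $\mathcal N(L,W,B)$ for the class with the indicated bounds, take
\begin{equation}\label{eqn:classes}
\Nphi=\mathcal N\big(L,C\delta^{-3},C\delta^{-15-\frac9q}\big),\qquad
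\Npsi=\mathcal N\big(L,C\delta^{-3},C\delta^{-13-\frac9q}\big),
\end{equation}
where $L$ and $C$ are independent of $\epsilon$ and large enough for Lemma \ref{lem:approx}. The sample sizes are prescribed in \cite{DVNN} by their order, which we read as $N_d\ge c_1\delta^{-n_d}$ and $N_b\ge c_1\delta^{-n_b}$ for a fixed $c_1>0$, with
\begin{equation}\label{eqn:samples}
\begin{aligned}
n_d&=\begin{cases}\frac1q(72q^2L+36qL-12q^2+16),&1<q<2,\\ (18qL+6q)\max\{q,4\}+4q,&q\ge2,\end{cases}\\
n_b&=\begin{cases}\frac1q\big((36L+18L/q-6)\max\{q^2,2\}+16\big),&1<q<2,\\ 36qL+18L-2q,&q\ge2.\end{cases}
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:regular} hold, and choose the classes and sample sizes by \eqref{eqn:classes} and \eqref{eqn:samples}.
\begin{enumerate}
\item[\rm(i)] With probability at least $1-4\exp(-\delta^{-8})$, there holds $\|\bsig^*-\widehat\bsig\|\le c\,\epsilon^{s/r}$.
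\item[\rm(ii)] If Assumption \ref{ass:bounded} also holds, then for every $\zeta\in(0,1)$, with probability at least $1-4\zeta$,
\begin{equation}\label{eqn:main}
\|\bsig^*-\widehat\bsig\|\le c\begin{cases}
\epsilon^{\frac q2}+\epsilon^{\frac{2}{1-\mu}}\log^{\frac14}\frac1\zeta,&1<q<2,\\[3pt]
\epsilon^{\frac2q}+\epsilon^{\frac{4}{q(1-\mu)}}\log^{\frac1{2q}}\frac1\zeta,&q\ge2 .
\end{cases}
\end{equation}
\end{enumerate}
Here $c=c(q,f,g,L,\Omega,\lambda)$ if $c_1$ is sufficiently large. For arbitrary $c_1>0$, it depends also on $c_1$ and $C$.
\end{theorem}

The bound in \cite[Theorem 3.6]{DVNN} is \eqref{eqn:main} with the larger first terms $\epsilon^{q/4}$ and $\epsilon^{2/q^2}$, and with the further nonnegative summand $(\delta\log\frac1\epsilon)^{1/(2r)}$. It thus follows from part (ii). We prove Theorem \ref{thm:main} in Appendix \ref{append}.

\section{Conclusions}\label{sec:conclusion}
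We have reduced the error analysis of the DVNN to the comparison \eqref{eqn:key} and a union bound over a grid of parameters. The passage from energy to norm is made once rather than twice, which accounts for the exponent $s/r$ in place of $s/r^2$. For $p=2$, the flux error has the order $\epsilon$ of the approximation tolerance. Assumption \ref{ass:bounded} is needed only for $\zeta<\exp(-\delta^{-8})$. As in \cite{DVNN}, the result concerns global minimizers of the empirical losses and does not address the training error.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{append}
The sizes in \eqref{eqn:classes} come from the theorem of G\"uhring and Raslan \cite[Proposition 4.8]{GR}. We state the two cases needed, with the explicit weight exponent in the form recalled in \cite[Appendix A]{DVNN}. Its only role is to ensure that the classes contain good approximants.

\begin{lemma}[G\"uhring and Raslan]\label{lem:approx}
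Let $j\in\{1,2\}$, $v\in W^{j+1,q}(\Omega)$ and $\mu\in(0,1)$. There are $L$ and $C$ such that for every $\epsilon\in(0,1]$, with $\delta=\epsilon^{1/(1-\mu)}$, some $v_0\in\mathcal N(L,C\delta^{-3},C\delta^{-11-2j-9/q})$ satisfies $\|v-v_0\|_{W^{j,q}(\Omega)}\le\epsilon$.
\end{lemma}

Under Assumption \ref{ass:regular}(i), apply the lemma to $\phi^*$, and with tolerance $\epsilon/6$ to each component of $\bpsi^*$. After enlarging $C$, the classes \eqref{eqn:classes} contain $\phi_0$ and $\bpsi_0$ such that
\begin{equation}\label{eqn:approx}
\|\phi_0-\phi^*\|_{W^{2,q}(\Omega)}\le\epsilon\quad\text{and}\quad\|\nabla\times\bpsi_0-\btau^*\|\le\epsilon .
\end{equation}

We return to general $L$, $W$ and $B$, and set $\Lambda=(WB)^L\ge3$. By padding with zeros, the networks of a given depth are parametrized by a cube $[-B,B]^m$ with $m\le cW^2$. The next lemma is a crude version of known estimates, e.g., those in \cite{JLL}. Treating the input and the parameters alike reduces it to one induction.

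\begin{lemma}\label{lem:derivatives}
On $\overline\Omega\times[-B,B]^m$, a network is bounded by $c\Lambda$. Its partial derivatives of order $j\in\{1,2,3\}$, taken in the input and the parameters jointly, are bounded by $c\Lambda^j$.
\end{lemma}
\begin{proof}
We show that the entries of $y^k$ in \eqref{eqn:network} are bounded by $cWB$, and their derivatives of order $j$ by $c(WB)^{jk}$. This is clear for $k=1$. Suppose it holds for $k$. Since $\tanh$ and its derivatives are bounded, the chain rule bounds the derivatives of order $j\in\{0,1,2,3\}$ of each entry of $\tanh(y^k)$ by $c(WB)^{jk}$. An entry of $y^{k+1}$ is a parameter plus at most $W$ products of a parameter and such an entry. Leibniz's rule gives the bound $c(WB)^{jk+1}$ for $0\le j\le3$, which completes the induction.
\end{proof}

This yields an error bound for any architecture.

\begin{theorem}\label{thm:general}
Let $f$ and $g$ be bounded, $\epsilon\in(0,1]$ and $\zeta\in(0,1)$, and let $\phi_0\in\Nphi$ and $\bpsi_0\in\Npsi$ satisfy \eqref{eqn:approx}. Suppose that for some $c_0>0$,
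\begin{equation}\label{eqn:N}
N_d\ge c_0\Lambda^{2q}\epsilon^{-2q}T\quad\text{and}\quad N_b\ge c_0\Lambda^{r}\epsilon^{-2q}T,\qquad T=W^2\log\tfrac\Lambda\epsilon+\log\tfrac1\zeta .
\end{equation}
Then $\|\bsig^*-\widehat\bsig\|\le c\,\epsilon^{s/r}$ with probability at least $1-4\zeta$, where $c$ depends also on $c_0$.
\end{theorem}
\begin{proof}
{\it Step 1.} One integrand. Let $|h|\le M$, $\gamma\in(0,1]$ and $t>0$, and let $N$ be the size of the sample defining $\widehat Ph$. Since $e^x\le1+x+x^2$ for $|x|\le1$, and $h^2\le M|h|$, we have
$Pe^{\pm\gamma h/M}\le\exp\big(\frac\gamma M(\pm Ph+\gamma P|h|)\big)$.
Independence and Markov's inequality, applied to $\exp(\pm\gamma N\widehat Ph/M)$, give the Bernstein-type bound
\begin{equation}\label{eqn:chernoff}
\mathbb P\Big(|\widehat Ph-Ph|>\gamma P|h|+\frac{Mt}{\gamma N}\Big)\le2e^{-t}.
\end{equation}

\noindent{\it Step 2.} All networks. By Lemma \ref{lem:derivatives}, the integrands \eqref{eqn:integrands} satisfy $|h_i|\le M_i$, with $M_i\geq1$ given by
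\[
M_1=c\Lambda^{2q},\qquad M_2=M_3=c\Lambda^q,\qquad M_4=c\Lambda .
\]
By the same lemma, the derivative of $h_i$ in any one parameter is bounded by $c\Lambda^{2(q-1)}\Lambda^3=c\Lambda^{2q+1}$. The pair $(\phi,\bpsi)$ has at most $cW^2\le c\Lambda^2$ parameters. Rounding all of them to a uniform grid in $[-B,B]$ of spacing $\epsilon^q\Lambda^{-2q-3}$ therefore changes each $h_i$ by at most $c\epsilon^q$, uniformly. The number $G$ of rounded pairs, over the $L^2$ choices of depths, satisfies $\log(2G)\le cW^2\log(\Lambda/\epsilon)$.

Apply \eqref{eqn:chernoff} to the four integrands of each rounded pair, with
\[
t=\log(2G/\zeta)\le cT,\qquad\gamma_1=\gamma_2=\tfrac12,\qquad\gamma_3=\epsilon^q/M_3,\qquad\gamma_4=\epsilon^q/M_4 .
\]
The ratio $M_i/\gamma_i$ is at most $c\Lambda^{2q}\epsilon^{-q}$ for $i=1,3$, and at most $c\Lambda^r\epsilon^{-q}$ for $i=2,4$. Hence \eqref{eqn:N} gives $M_it/(\gamma_iN)\le c\epsilon^q$ in all four cases. By the union bound and rounding, outside an event of probability at most $4G\cdot2e^{-t}=4\zeta$, every pair $(\phi,\bpsi)$ satisfies
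\begin{equation}\label{eqn:uniform}
|\widehat Ph_i-Ph_i|\le\begin{cases}\frac12Ph_i+c\epsilon^q,&i=1,2,\\ c\epsilon^q,&i=3,4.\end{cases}
\end{equation}

\noindent{\it Step 3.} The two minimizers. Assume \eqref{eqn:uniform}. For $i=1,2$ it gives $Ph_i\le2\widehat Ph_i+c\epsilon^q$ and $\widehat Ph_i\le2Ph_i+c\epsilon^q$. Taking $q$th roots, and then using the minimality of $\widehat\phi$, Lemma \ref{lem:poisson} and \eqref{eqn:approx}, we obtain
\[
L_{\rm p}(\widehat\phi)\le2\widehat L_{\rm p}(\widehat\phi)+c\epsilon\le2\widehat L_{\rm p}(\phi_0)+c\epsilon\le4L_{\rm p}(\phi_0)+c\epsilon\le c\epsilon .
\]
Thus $\mathcal A\le c\epsilon$, again by Lemma \ref{lem:poisson} and \eqref{eqn:approx}. Since \eqref{eqn:uniform} holds for all pairs, we may take $\phi=\widehat\phi$ in it, although $\widehat\phi$ depends on the sample. The cases $i=3,4$ then give $\mathcal S\le c\epsilon^q\le c\epsilon^s$, and Theorem \ref{thm:decomp} yields the assertion.
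\end{proof}

It remains to check that the prescribed sample sizes are large enough.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) We apply Theorem \ref{thm:general} with $\zeta=\exp(-\delta^{-8})$. Put $\kappa=(18+9/q)L\ge18$. Then $\epsilon^{-1}\le\delta^{-1}$, and up to factors depending on $C$, $L$ and $q$, the quantities $\Lambda$ and $T$ are bounded by $\delta^{-\kappa}$ and $\delta^{-6}(1+\log\frac1\delta)+\delta^{-8}\le2\delta^{-8}$, respectively. So \eqref{eqn:N} holds for some $c_0>0$ independent of $\epsilon$, and for $c_0=1$ if $c_1$ is large, provided that
\[
n_d\ge2q\kappa+2q+8\quad\text{and}\quad n_b\ge r\kappa+2q+8 .
\]
For $1<q<2$, these inequalities follow from
\begin{align*}
n_d&=4q\kappa-12q+16/q\ge2q\kappa+24q+8,\\
n_b&=(2\kappa-6)\max\{q,2/q\}+16/q\ge\sqrt2\,(2\kappa-6)+8\ge2\kappa+12 .
\end{align*}
For $q\ge2$ we have $2q\kappa=36qL+18L\le45qL$, and they follow from
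\[
n_d\ge72qL+28q\ge2q\kappa+28q,\qquad n_b=2q\kappa-2q\ge q\kappa+16q .
\]

(ii) The right-hand side of \eqref{eqn:main} equals $c\big(\epsilon^{s/r}+(\delta^8\log\frac1\zeta)^{1/(2r)}\big)$. If $\zeta\ge\exp(-\delta^{-8})$, the claim follows from (i). Otherwise $\delta^8\log\frac1\zeta>1$, while Assumption \ref{ass:bounded} and Theorem \ref{thm:decomp} give $\|\bsig^*-\widehat\bsig\|\le c$. This proves \eqref{eqn:main} in both cases.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BL} J.~W. Barrett and W.~B. Liu, \emph{Finite element approximation of the $p$-Laplacian}, Math. Comp., 61 (1993), pp.~523--537.

\bibitem{CKK} K.~Choi, S.~Ko, and D.~Kwon, \emph{Robust training and rigorous error analysis of physics-informed neural networks for the $p$-Laplace equation}, arXiv:2608.24205, 2026.

\bibitem{Chow} S.-S. Chow, \emph{Finite element error estimates for non-linear elliptic equations of monotone type}, Numer. Math., 54 (1989), pp.~373--393.

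\bibitem{DK} L.~Diening and C.~Kreuzer, \emph{Linear convergence of an adaptive finite element method for the $p$-Laplacian equation}, SIAM J. Numer. Anal., 46 (2008), pp.~614--638.

\bibitem{GO} P.~A. Gazca-Orozco, \emph{Bregman divergences and error control via convex duality}, arXiv:2606.05088, 2026.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, Berlin, 2001.

\bibitem{GR} I.~G\"uhring and M.~Raslan, \emph{Approximation rates for neural networks with encodable weights in smoothness spaces}, Neural Networks, 134 (2021), pp.~107--130.

\bibitem{Haussler} D.~Haussler, \emph{Decision theoretic generalizations of the PAC model for neural net and other learning applications}, Inform. and Comput., 100 (1992), pp.~78--150.

\bibitem{DVNN} T.~Hu, G.~Li, F.~Wang, Y.~Xu, and Z.~Zhou, \emph{Dual variational neural network for the $p$-Laplace problem}, arXiv:2605.28291, 2026.

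\bibitem{JK} D.~Jerison and C.~E. Kenig, \emph{The inhomogeneous Dirichlet problem in Lipschitz domains}, J. Funct. Anal., 130 (1995), pp.~161--219.

\bibitem{JLL} B.~Jin, X.~Li, and X.~Lu, \emph{Imaging conductivity from current density magnitude using neural networks}, Inverse Problems, 38 (2022), 075003.

\bibitem{KZ} A.~Kaltenbach and M.~Zeinhofer, \emph{The deep Ritz method for parametric $p$-Dirichlet problems}, arXiv:2207.01894, 2022.

\bibitem{XLH} X.~Xu, Y.~Li, and Z.~Huang, \emph{Refined generalization analysis of the deep Ritz method and physics-informed neural networks}, in Proceedings of the 42nd International Conference on Machine Learning, PMLR 267, 2025.

\end{thebibliography}

\end{document}
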